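# The Horseshoe Decision Rule Can Be Harder to Compute than the Bayes Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-group priors such as the horseshoe are recommended for multiple testing on two grounds: they imitate the Bayes oracle on data from a two-groups model, and they are cheaper to compute with. Datta and Ghosh (2013) began the theory of the first claim. We show that, in their asymptotic framework, the second can be reversed when the tests are dependent. We construct linear models with $m$ standardized columns, and draw both the coefficients and the errors at random from the two-groups model. The Bayes oracle is then essentially a thresholding rule, and the two-groups posterior can be sampled in polynomial time. On the same data it is NP-hard to sample the horseshoe posterior, or even to approximate the number of horseshoe rejections within a factor $m^{c}$. This holds for $\tau$ of the order of the proportion of signals, and for the Full Bayes rule with unknown error variance. The result extends to all one-group priors with polynomial tails of index less than two.

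**Keywords:** Multiple Testing, Horseshoe Decision Rule, Bayes Oracle, Computational Complexity, Misspecification.

## 1 Introduction

The two-groups model is the standard description of a large collection of tests of which only a few are non-null (Efron (2008)). To allow for dependence among the tests, we write it as a linear model,

$$Y=X\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\mathrm{Id}), \tag{1}$$

where $X$ is known and has $m$ columns of unit length. The coefficients are independent of each other and of $\varepsilon$, with

$$\theta_i\sim(1-p)\delta_{\{0\}}+p\,\mathcal N(0,\psi^2). \tag{2}$$

We test $H_{0i}:\theta_i=0$ for every $i$, and the loss is the number of wrong decisions. The optimal rule, called the *Bayes oracle* by Bogdan, Chakrabarti, Frommlet, and Ghosh (2011), rejects when the inclusion probability $\pi_i=P(\theta_i\neq0\mid Y)$ exceeds $1/2$.

Carvalho, Polson, and Scott (2010) proposed to analyze such data with a continuous one-group prior, the horseshoe, and to use its shrinkage weights in place of the $\pi_i$. For the identity design, Datta and Ghosh (2013) showed that the resulting rule has the oracle's risk up to a constant. The statistical theory has since been extended to other priors, exact constants, unknown sparsity and frequentist criteria. See Ghosh, Tang, Ghosh, and Chakrabarti (2016); Ghosh and Chakrabarti (2017); Paul and Chakrabarti (2022); Paul, Ghosh, and Chakrabarti (2025); and Banerjee, Castillo, and Villers (2026).

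The reason given in much of this work for imitating the oracle, rather than using it, is computational. For the identity design both rules are easy to evaluate, so the claim matters mainly for dependent tests. In that case the two-groups posterior involves $2^m$ models, while the horseshoe has Markov chain samplers with inexpensive steps (Bhattacharya, Chakraborty, and Mallick (2016)). A minimal form of the claim would be the following: on typical data from (1)–(2), the horseshoe rule can be computed efficiently whenever the oracle can.

We prove that this is false, unless every problem in NP has a randomized polynomial-time algorithm. For the designs we construct, the oracle's inclusion probabilities are given, up to $o(1)$, by the usual one-line formula. The horseshoe's decisions on the same data encode the answer to an NP-hard problem.

Earlier lower bounds for posterior computation are of two kinds. In the first, the data are chosen by an adversary. The hardness of spike-and-slab regression that follows from Natarajan (1995), noted by Montanari and Wu (2024), is of this kind. So is the hardness of Ising models (Sly (2010); Galanis, Kalavasis, and Kandiros (2024)), which Bruna and Han (2024) interpret as posteriors. In the second kind the data are typical, but the prior is built from a one-way function and the conclusion rests on a cryptographic assumption (Gupta, Jalal, Parulekar, Price, and Xun (2024)). Here the prior is a standard one, the coefficients and errors are drawn after the design has been fixed, and the assumption is NP-hardness alone. We know of no earlier result with these features, nor of one that places a one-group posterior on the hard side of a two-groups posterior.

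The mechanism is the following. Under (2), a sum of $g$ coefficients is of order $\sqrt g$ for large $g$. Under the horseshoe it is of order $g$. The horseshoe therefore overrates large groups of collinear columns, and it can be made to credit them with signals that came from elsewhere. In our design this wrong explanation becomes more economical if a certain null coefficient is given a large value, *of either sign*. The posterior thus acquires binary degrees of freedom that the true model does not have, and we couple them to encode a hard problem.

Two ingredients are borrowed. That a misspecified posterior can split between two wrong values goes back to Berk (1966) and Diaconis and Freedman (1986). The use of bimodal blocks as the variables of a reduction is the method of Sly (2010) and Galanis et al. (2024).

## 2 Horseshoe prior

The one-group model is

$$Y\mid\theta,\sigma\sim\mathcal N(X\theta,\sigma^2\mathrm{Id}),\qquad \theta_i\mid\lambda_i,\tau,\sigma\sim\mathcal N(0,\sigma^2\tau^2\lambda_i^2),$$

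with independent, identically distributed local scales $\lambda_i>0$. The horseshoe takes $\lambda_i\sim C^+(0,1)$. With $\kappa_i=1/(1+\tau^2\lambda_i^2)$, the decision rule is

$$\text{reject }H_{0i}\text{ if }\quad w_i=1-E(\kappa_i\mid Y)>\tfrac12 .$$

### 2.1 Other one-group priors

Only the tail of the local scale enters our proofs.

**Assumption 2.1.** *For some $\alpha\in(0,2)$, $u^\alpha P(\lambda_i>u)$ has a finite positive limit as $u\to\infty$.*

The horseshoe and Strawderman–Berger priors have $\alpha=1$. The assumption also covers the Student prior with $\alpha$ degrees of freedom and the generalized double Pareto prior with shape $\alpha$.

### 2.2 The global parameter

We consider both treatments of $\tau$ used by Datta and Ghosh (2013).

- The *tuned rule* has $\sigma=1$ and $\tau^\alpha\asymp p$. For the horseshoe, $\tau$ is of the order of $p$.
- The *Full Bayes rule* uses the prior $d\sigma/\sigma$ and $\tau\mid\sigma\sim C^+(0,\sigma)$. The proof applies equally to $\tau\sim C^+(0,1)$.

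## 3 Theoretical Results

Section 3.1 gives the asymptotic framework and the main theorem. Section 3.2 constructs the design, and Section 3.3 treats the oracle. Section 3.4 contains two technical facts about one-group priors. Sections 3.5 and 3.6 locate the one-group posterior, and Section 3.7 completes the proofs.

### 3.1 Asymptotic framework and main theorem

We use the framework of Bogdan et al. (2011), with polynomial sparsity.

**Assumption 3.1.** *$p=m^{-\beta}$ and $\psi^2=t^2/C_0$, where $t=\sqrt{2\log(1/p)}$, and $\beta\in(0,1)$ and $C_0>0$ are fixed.*

For statements about algorithms, $\alpha,\beta,C_0$ are rational. An algorithm receives $X$ and $Y$ to a polynomial number of binary places, rounded in either direction. Changing an integer parameter below by one has no effect on the proofs.

Our source of hardness is set splitting. An *instance* is a family $\mathcal S$ of four-element subsets of $\{1,\dots,N\}$, with every element in at least one and at most $d$ of them.

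- The instance is *balanced* if some $s\in\{-1,1\}^N$ has $\sum_{k\in S}s_k=0$ for all $S\in\mathcal S$.
- It is *unbalanced* if every $s\in\{-1,1\}^N$ violates at least $\zeta N$ of these equations.

There are absolute constants $d$ and $\zeta\in(0,1)$ for which it is NP-hard to distinguish the two cases (Guruswami (2004); see also Spielman and Zhang (2022)). We fix such constants, with $\zeta$ rational. All limits are as $N\to\infty$, uniformly over instances.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. There are a constant $c_0>0$ and a polynomial-time construction that turns an instance $\mathcal S$ into a design $X$ with $m$ unit columns and a set $I$ of hypotheses, each $i\in I$ having its own observation $Y_i$. If $Y$ is drawn from (1)–(2), the following hold.*

*(a) Put $\tilde\pi_i=0$ for $i\notin I$, and*

$$\tilde\pi_i=\Big\{1+\frac{1-p}{p}\sqrt{1+\psi^2}\,\exp\Big(-\frac{\psi^2Y_i^2}{2(1+\psi^2)}\Big)\Big\}^{-1},\qquad i\in I.$$

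*Then $\max_i|\pi_i-\tilde\pi_i|\to0$ in probability. Moreover, a randomized polynomial-time algorithm produces a draw whose law has expected total variation distance $o(1)$ from the two-groups posterior.*

*(b) Let $T$ be the total number of rejections of the tuned rule, or of the Full Bayes rule. With probability tending to one,*

$$1+T\le m^{-3c_0}|I|\ \text{ if }\mathcal S\text{ is balanced},\qquad T\ge|I|/2\ \text{ if }\mathcal S\text{ is unbalanced}.$$

**Corollary 3.1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can do either of the following for all of these designs, with $Y$ drawn from (1)–(2):*

1. *estimate $1+T$ within a factor $m^{c_0}$, with probability at least $2/3$;*
2. *produce a draw of $\theta$ whose law has expected total variation distance at most $1/3$ from the one-group posterior.*

The construction also has a statistical consequence that needs no complexity assumption.

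**Corollary 3.2.** *If $\mathcal S$ is unbalanced, then $w_i\to1$ and $\pi_i\to0$ in probability, uniformly over a fraction $1-o_P(1)$ of $I$. The false discovery proportion of the one-group rule tends to one in probability.*

### 3.2 The design

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\phi_v$ for the $\mathcal N(0,v)$ density, and $\phi=\phi_1$.

Fix an integer $\nu\ge3/\min(\beta,1-\beta)$, and put

$$m=N^\nu,\qquad n=\lfloor mp/N^2\rfloor,\qquad \rho=\zeta/(40d).$$

Then $p\le N^{-3}$ and $n\ge N$. Define also

$$\delta=\psi^{-\alpha/7},\quad \omega=\delta^\alpha,\quad \ell=\log(1/\omega),\quad L_1=\psi/\sqrt\omega,\quad L_2=\psi^{2/(2-\alpha)}.$$

The numbers $\delta,\omega,L_1,L_2$ are of the order of powers of $\log m$. For large $m$,

$$\ell\to\infty,\qquad \psi\le L_1\le L_2,\qquad \psi^2L_2^{\alpha}=L_2^2,\qquad \delta\psi\to\infty,\qquad \delta\omega L_2^\alpha\to\infty. \tag{3}$$

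The design has five parts.

**Cells.** There are $N$ batches of $n$ cells. A cell has two rows of its own, and two kinds of columns, which vanish outside these rows.

- The *base* consists of $\lceil1/(\omega p)\rceil$ copies of $(1,0)'$.
- The *fan* consists of the unit vectors in the directions $(\gamma L_1,L_2)'$, each repeated $\lceil1/p\rceil$ times. The slope $\gamma$ runs over $\lceil\omega L_2^\alpha\rceil$ equally spaced points from $-1$ to $1$.

A fan has $M\sim\omega L_2^\alpha/p$ columns, with slopes $\gamma_1,\dots,\gamma_M$.

**Ordinary tests.** The set $I$ consists of $\lfloor nN/\log m\rfloor$ columns. Each is the coordinate vector of a new row.

**Hidden columns.** There are $N+1$ of these. We describe their contribution to the mean of $Y$ as a linear function of $(x,z)\in\mathbb R^N\times\mathbb R$. It adds $L_2x_k$ to the second row of every cell in batch $k$, and $21tz$ to every row of $I$. In $N+|\mathcal S|+1$ new *constraint rows* it equals $\sqrt{2n\ell}$ times

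$$\sqrt{\phi(1)}\,x_k\quad(k\le N),\qquad \sum_{k\in S}x_k-4z\quad(S\in\mathcal S),\qquad \sqrt{\rho N}\,z. \tag{4}$$

This defines $N+1$ vectors with lengths between $1$ and $m^C$. We normalize them to obtain the columns. Thus each $x_k$, and $z$, is a coefficient divided by the corresponding length.

These three parts form the *core*. It has $O(mp/N)$ rows and at most $(m/N)(\log m)^C$ columns.

**Filler.** The remaining columns are divided as evenly as possible into $R=\lfloor mp/L_2^\alpha\rfloor$ groups. The groups have size $(1+o(1))L_2^\alpha/p$. All columns in a group equal the coordinate vector of one new row.

**Zero rows.** Finally, $X$ has $m$ rows of zeros, which supply residual degrees of freedom.

Let $Z$ be the event that all hidden coefficients are zero, and write $P_0=P(\,\cdot\mid Z)$. Since $P(Z^c)\le(N+1)p\to0$, statements in probability may be proved under $P_0$.

We record how the data behave under $P_0$. Consider a sum of $g$ coefficients and one error, where $gp$ is of the order of a positive power of $\psi$. Given the number $J$ of signals, this sum is $\mathcal N(0,1+\psi^2J)$. Also $J/(gp)\to1$ in mean square, and $P(J<gp/2)\le e^{-gp/8}$. After division by $\psi\sqrt{gp}$, the sum therefore converges in law to $\mathcal N(0,1)$ and has bounded fourth moment. Its density is then at most $\sqrt2+\psi\sqrt{gp}\,e^{-gp/8}\le C$. By (3), this applies to a filler row divided by $L_2$.

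Write the two observations of a cell as $(L_1A,L_2B)$. The preceding paragraph applies to the contribution of the base and the first error to $A$. This contribution is independent of the fan coefficients and of $B$. The fan contributes variance at most $Mp\psi^2/L_2^2\sim\omega$ to each of $A$ and $B$. Hence the pairs $(A,B)$ are independent and identically distributed over cells, and

$$A\Rightarrow\mathcal N(0,1),\quad EA^2\le C,\quad EB^2\to0,\quad\text{the density of }A\text{ given }B\text{ is at most }C. \tag{5}$$

### 3.3 Bayes oracle

*Proof of Theorem 3.1(a).* The two-groups posterior is correctly specified, so $E\,P(Z^c\mid Y)=P(Z^c)\to0$. Given $Z$, the inclusion probability of a hidden column or a column in $I$ is exactly $\tilde\pi_i$. For these columns, $|\pi_i-\tilde\pi_i|\le P(Z^c\mid Y)$.

Every other column lies in a group of at least $1/p$ identical columns. Let $F$ be the largest fraction of signals in any such group. Hoeffding's inequality gives $P(F>p+p^{1/4})\le m\exp(-2p^{-1/2})$, so $EF\to0$. By exchangeability within a group, $\pi_i\le E(F\mid Y)$. This proves the first assertion.

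Given $Z$, the posterior is a product over at most $m$ blocks: the cells, the rows of $I$ and the filler rows. Each block $b$ has at most two rows. Draw its coefficients $\theta_b$ from (2), and accept them with probability $\exp(-\|Y_b-X_b\theta_b\|^2/2)$. An accepted draw is exact.

The acceptance probability is at least $h_b(Y_b)$, where $h_b$ is the density of $Y_b$ under $P_0$. Moreover,

$$P_0\{h_b(Y_b)<m^{-8}\}\le P_0(\|Y_b\|>m^2)+4m^4m^{-8}=O(m^{-3}).$$

Thus $m^9$ trials per block suffice, with probability tending to one. Setting the hidden coefficients to zero completes the draw. □

### 3.4 Technical facts

For a fixed $K\ge1$, let

$$\mathcal W=\{(\tau,\sigma):\ K^{-1}\le\tau^\alpha/p\le K,\ \ |\sigma-1|\le1/\log m\}.$$

In this subsection $(\tau,\sigma)$ is given, and probabilities refer to the one-group model. All bounds are uniform over $\mathcal W$ for large $m$. Assumption 2.1 gives

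$$P(\tau\lambda>u)\le E\min(1,\tau^2\lambda^2/u^2)\le Cpu^{-\alpha}\qquad(u>0), \tag{6}$$

$$P(u<\tau\lambda\le\sqrt2u)\ge cpu^{-\alpha}\qquad(u\ge1/4). \tag{7}$$

The second inequality in (6) follows by integrating the tail, and uses $\alpha<2$.

The first fact concerns shrinkage weights. Part (i) is a version of Theorems 3.1 and 3.2 of Datta and Ghosh (2013).

**Lemma 3.1.** *(i) Let $w(u)$ be the shrinkage weight given a single observation $u\sim\mathcal N(\theta,\sigma^2)$. Then $\sup_{|u|\le t/2}w(u)\to0$ and $\inf_{|u|\ge2t}w(u)\to1$.*

*(ii) A column that occurs at least four times in $X$ has weight at most $3/8+Cp$, for every $Y$.*

*Proof.* (i) The likelihood of $\kappa$ is proportional to $\kappa^{1/2}\exp\{-\kappa u^2/(2\sigma^2)\}$. For $|u|\le t/2$, (6) gives

$$w(u)\le e^{u^2/(2\sigma^2)}\,\frac{E(1-\kappa)}{E\kappa}\le Cp^{1-1/(4\sigma^2)}\to0.$$

For $|u|\ge2t$, (7) shows that the normalizing integral is at least $cp|u|^{-1-\alpha}$. Fix $\eta\in(0,1/2)$. Since $P(\kappa\le1/2)\le Cp$, the integral over $\{\kappa>\eta\}$ is at most

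$$Cp\,e^{-\eta u^2/(2\sigma^2)}+e^{-u^2/(4\sigma^2)}.$$

The ratio of the two integrals tends to zero uniformly for $|u|\ge2t$.

(ii) Take four copies of the column, and write $\xi_i=\tau^2\lambda_i^2$ and $\xi=\xi_1+\dots+\xi_4$. The likelihood depends on their coefficients only through $y=(\theta_1+\dots+\theta_4)/\sigma$, which is $\mathcal N(0,\xi)$ given the scales. It is therefore enough to bound the weight given $y$.

Put $u=1+|y|$. Restricting to the event that $u^2<\xi_1\le2u^2$ and $\xi_2,\xi_3,\xi_4\le1$ gives $E\phi_\xi(y)\ge cpu^{-1-\alpha}$. If $\xi>1/5$, then

$$\phi_\xi(y)\le Cu^{-1}\min(1,\max_i\xi_i/u^2).$$

By (6) and independence, the event that two of the $\xi_i$ exceed $1/5$ contributes at most $Cp^2u^{-1-\alpha}$ to $E\phi_\xi(y)$. Its conditional probability given $y$ is thus at most $Cp$. Outside this event, the average of the four numbers $1-\kappa_i$ is at most $(1+3/6)/4=3/8$. The four weights are equal by symmetry. □

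The second fact drives the construction. Let $f(a,b)$ be the one-group density of the pair $(A,B)$ in a cell whose shift $x_k$ is zero. A point in the double cone $|a|\le|b|$ can be reached with one large fan coefficient, which has probability of order $\omega$. A point outside the cone needs two. The base, which actually produced $A$, is a still less likely explanation.

For $\eta\in(0,1/4)$, define

$$\bar f(a,b)=\begin{cases}\omega^2,&|a|\ge|b|+\eta,\\ \omega,&|a|<|b|+\eta,\ \ |b|\ge\eta,\\ 1/\delta,&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *(i) $f(a,b)\ge c\omega^2e^{-C(a^2+b^2)}$ for all $(a,b)$. If $|a|\le|b|$ and $1/2\le|b|\le2$, then $f(a,b)\ge c\omega$.*

*(ii) $\displaystyle\sup_b\int\frac{f(a,b)}{\bar f(a,b)}\,da\le C_\eta$.*

*Proof.* Given the local scales, $(A,B)$ is centered normal with covariance

$$v_0\binom10\binom10'+\sum_{j=1}^{M+1}v_j\binom{\gamma_j}1\binom{\gamma_j}1'.$$

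The variances $v_j$ are independent, and are as follows.

- For $1\le j\le M$, $v_j=(c_j\sigma\tau\lambda_j/L_2)^2$, where $c_j\in[2^{-1/2},1]$ comes from normalizing the column.
- The second error gives $v_{M+1}=\sigma^2/L_2^2\le\delta^2\le\omega$, with $\gamma_{M+1}=0$.
- The base and the first error give $v_0=\sigma^2(1+\tau^2\sum_{\rm base}\lambda_i^2)/L_1^2$.

By (6) and (7), for $1\le j\le M$ and $u\ge1/(4L_2^2)$,

$$E\min(1,v_j/u)\le\frac{C\omega}{Mu^{\alpha/2}},\qquad P(u<v_j\le2u)\ge\frac{c\omega}{Mu^{\alpha/2}}. \tag{8}$$

Since $L_1\ge\psi$ and $\psi^{-\alpha}=\delta^7$, (6) also gives

$$E\min(1,v_0/u)\le C\delta^7\omega^{-1}u^{-\alpha/2}\qquad(u\ge\delta^2). \tag{9}$$

With sums over $1\le j\le M+1$, put

$$V=\sum v_j,\qquad \bar\gamma=V^{-1}\sum v_j\gamma_j,\qquad D=\sum v_j(\gamma_j-\bar\gamma)^2.$$

Then

$$f(a,b)=E\big[\phi_V(b)\,\phi_{v_0+D}(a-\bar\gamma b)\big]. \tag{10}$$

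Let $j^*$ index the largest of $v_1,\dots,v_{M+1}$. Because $\bar\gamma$ minimizes the weighted sum of squares,

$$D\le V,\qquad D\le4\sum_{j\ne j^*}v_j. \tag{11}$$

*Lower bounds.* Call a collection of the variances $v_0,\dots,v_{M+1}$ *quiet* if each is at most $\delta^2$ and their sum is at most $C'\delta^2$. Take $u=\delta^2$ in (8) and (9). This gives

$$P(v_j>\delta^2)\le C/M\ \ (1\le j\le M),\qquad P(v_0>\delta^2)\le C\delta^{7-2\alpha},\qquad E\sum_{j\ge0}\min(v_j,\delta^2)\le C\delta^2.$$

By Markov's inequality, for a large constant $C'$ the whole collection is quiet with probability at least $c$. The same then holds for every subcollection.

Choose fan indices $j,j'$ with $\gamma_j\ge1/2$ and $\gamma_{j'}\le-1/2$. Require that $v_j,v_{j'}\in(1,2]$ and that the rest be quiet. These events are disjoint as $(j,j')$ varies, and their total probability is at least $c\omega^2$ by (8). On each of them the covariance matrix has eigenvalues in $[c,C]$. This proves the first bound in (i).

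For the second bound, put $\gamma=a/b\in[-1,1]$. By (3), at least $c\delta M$ fan indices $j$ have $|\gamma_j-\gamma|\le\delta$. At least $M/3$ fan indices $j'$ have $|\gamma_{j'}-\gamma|\ge1/2$. Require that $v_j\in(1,2]$, that $v_{j'}\in(\delta^2,2\delta^2]$, and that the rest be quiet. These disjoint events have total probability at least $c\delta\omega$. On each of them,

$$1\le V\le3,\qquad|\bar\gamma-\gamma|\le2\delta,\qquad\delta^2/16\le v_0+D\le C\delta^2 .$$

In particular $|a-\bar\gamma b|\le4\delta$. The integrand in (10) is then at least $c/\delta$, which gives $f(a,b)\ge c\omega$.

*Upper bounds.* We have $\int f(a,b)\,da=E\phi_V(b)$. If $|b|\ge\eta$, this is at most $C_\eta E\min(1,V)\le C_\eta\omega$, by (8). For any $b$ it is at most

$$EV^{-1/2}=\int_0^{2L_2}P(V<u^{-2})\,du\le\int_0^\infty e^{-c\omega u^\alpha}du\le C/\delta. \tag{12}$$

Here we used $V\ge v_{M+1}$ for the range of integration, and $V\ge\max_{1\le j\le M}v_j$ with (8) for the integrand. These bounds cover the last two cases in the definition of $\bar f$.

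In the first case, $|a-\bar\gamma b|\ge\eta$. Markov's inequality for the fifth absolute moment of a normal variable gives

$$\int_{|a|\ge|b|+\eta}f(a,b)\,da\le C_\eta E\Big[V^{-1/2}\big\{\min(1,v_0)+\min(1,D)^{5/2}\big\}\Big].$$

By independence, (9) and (12), the term with $v_0$ is at most $C\delta^6/\omega\le C\omega^2$.

For the other term, put $\tilde v_j=\min(1,v_j)$. By (11), this term is at most

$$E\min(1,D)^2\le16\,E\Big(\sum_{j\ne j^*}\tilde v_j\Big)^2\le16\sum_{i\ne j}E\tilde v_i\,E\tilde v_j\le C\omega^2.$$

The middle inequality uses $\tilde v_j^2\le\tilde v_j\tilde v_{j^*}$. □

### 3.5 Posterior of the hidden coefficients

By (5), the data of a cell lie near $(A,0)$, outside the cone. A shift $x_k$ moves a fraction of about

$$G(x_k)=2\Phi(|x_k|)-1$$

of batch $k$ into the cone. Each cell so moved gains about $\ell$ in log likelihood, whatever the sign of $x_k$. The next theorem shows that the posterior chooses the signs by solving the set splitting problem.

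Define $\mathcal B=\{|z|>1/84\}$ if $\mathcal S$ is balanced, and $\mathcal B=\{|z|\le1/7\}$ if it is unbalanced.

**Theorem 3.2.** *Give $(\tau,\sigma)$ any prior probability distribution supported in $\mathcal W$. The one-group posterior probability of $\mathcal B$ given the core data tends to zero in $P_0$-probability, uniformly over such priors.*

*Proof.* Let $\mu$ be the prior law of $(x,z,\tau,\sigma)$. Let $l(x,z)$ be the vector of linear forms in (4), let $r=O(N)$ be its dimension, and put $q=\|l\|^2$. Under $P_0$, the constraint rows contain a standard normal vector $e$. After integrating out the other coefficients, the posterior has $\mu$-density proportional to

$$\mathcal L=\prod_{k=1}^N\prod_{i=1}^n\frac{f(A_{ki},B_{ki}-x_k)}{\omega^2}\ \cdot\ \sigma^{-r}\exp\Big\{-\frac{\|e-\sqrt{2n\ell}\,l(x,z)\|^2}{2\sigma^2}\Big\}\ \cdot\ \prod_{i\in I}f_1(Y_i-21tz).$$

Here $f_1$ is the one-group density of a single observation, and $ce^{-u^2}\le f_1(u)\le1$.

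The proof has three steps. We first study the leading term of $\log\mathcal L$, then bound the integral over $\mathcal B$ from above, and finally bound the whole integral from below.

**Step 1.** Put $g^*=G(1)-\phi(1)$ and

$$\Delta(x,z)=Ng^*-\sum_kG(x_k)+q(x,z).$$

Concavity of $G$ on $[0,\infty)$ gives $G(u)\le G(1)+2\phi(1)(|u|-1)$. Hence

$$\Delta(x,z)\ge\phi(1)\sum_k(|x_k|-1)^2+\sum_{S\in\mathcal S}\Big(\sum_{k\in S}x_k-4z\Big)^2+\rho Nz^2, \tag{13}$$

with equality when $x\in\{-1,1\}^N$.

If $\mathcal S$ is balanced, let $x^\circ$ be a balancing sign vector and let $z^\circ=0$. Then $\Delta(x^\circ,z^\circ)=0$, while $\Delta\ge\rho N/84^2$ on $\mathcal B$.

If $\mathcal S$ is unbalanced, let $x^\circ=(1,\dots,1)$ and $z^\circ=1$. Then $\Delta(x^\circ,z^\circ)=\rho N$. Take $(x,z)\in\mathcal B$, and let $s\in\{-1,1\}^N$ be the signs of $x$. At least $\zeta N$ sets have $|\sum_{k\in S}s_k|\ge2$. For each of them, the Cauchy–Schwarz inequality gives

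$$\Big(\sum_{k\in S}x_k-4z\Big)^2+4\sum_{k\in S}(x_k-s_k)^2\ge\frac43-16z^2\ge1.$$

Sum over these sets. Each $k$ occurs at most $d$ times and $\phi(1)>1/5$, so (13) gives $\Delta\ge\zeta N/(20d)=2\rho N$.

In both cases, writing $\Delta^\circ=\Delta(x^\circ,z^\circ)$,

$$\Delta\ge\Delta^\circ+\rho N/84^2\quad\text{on }\mathcal B. \tag{14}$$

**Step 2.** Fix $\eta\in(0,1/4)$. In terms written $C\eta$, the constant does not depend on $\eta$.

For fixed $(x,\tau,\sigma)$, the ratios $(f/\bar f)(A_{ki},B_{ki}-x_k)$ are independent. By (5) and Lemma 3.2(ii), each has expectation at most $C_\eta$. Fubini's theorem and Markov's inequality show that, with probability at least $1-e^{-nN}$,

$$\log\int\prod_{k,i}\frac f{\bar f}(A_{ki},B_{ki}-x_k)\,d\mu\le C_\eta\, nN. \tag{15}$$

From the definition of $\bar f$,

$$\frac1\ell\log\frac{\bar f(A,B-u)}{\omega^2}\le\mathbf 1\{|A|<|u|+2\eta\}+\mathbf 1\{|B|>\eta\}+\Big(1+\frac1\alpha\Big)\mathbf 1\{|A|<2\eta\}.$$

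Since $n\ge N$, (5) and the Dvoretzky–Kiefer–Wolfowitz inequality imply that the empirical distribution function of $|A|$ converges uniformly to $G$, simultaneously in all batches. The fraction of cells with $|B|>\eta$ is $o_P(1)$. As $G$ is Lipschitz, uniformly in $x$,

$$\sum_{k,i}\log\frac{\bar f(A_{ki},B_{ki}-x_k)}{\omega^2}\le n\ell\Big\{\sum_kG(x_k)+C\eta N+o_P(N)\Big\}.$$

We have $\|e-U\|^2\ge(1-\eta)\|U\|^2-\|e\|^2/\eta$ for every vector $U$. The logarithm of the middle factor of $\mathcal L$ is therefore at most $-(1-2\eta)n\ell q+O_P(N)$. The last factor is at most one. Finally,

$$\sum_kG(x_k)-(1-2\eta)q\le(1-2\eta)(Ng^*-\Delta)+2\eta N.$$

Combining these bounds with (14), (15) and $\ell\to\infty$, we obtain

$$\frac1{n\ell}\log\int_{\mathcal B}\mathcal L\,d\mu\le Ng^*-\Delta^\circ-\frac{\rho N}{84^2}+C\eta N+o_P(N). \tag{16}$$

**Step 3.** Consider the box on which $|z-z^\circ|\le\eta$ and $|x_k-x_k^\circ|\le\eta$ for all $k$. By (7), each of these variables has conditional standard deviation between $1$ and $2$ with prior probability at least $m^{-C}$. They are independent given $(\tau,\sigma)$, so the box has $\mu$-measure at least $m^{-CN}$ for large $m$.

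On the box, a cell with $|A|\le1-2\eta$ and $|B|\le\eta$ satisfies the condition for the second bound of Lemma 3.2(i). We use the first bound for the other cells. By (5), the logarithm of the first factor of $\mathcal L$ is at least

$$nN\ell\{G(1)-C\eta-o_P(1)\}-O_P(nN).$$

On the box we also have $q\le q(x^\circ,z^\circ)+C\eta N$. The logarithm of the middle factor is thus at least $-n\ell\{q(x^\circ,z^\circ)+C\eta N\}-O_P(N)$. That of the last factor is at least

$$-C|I|t^2-2\sum_{i\in I}Y_i^2=-O_P(nN).$$

Since $\log m=o(n)$, it follows that

$$\frac1{n\ell}\log\int\mathcal L\,d\mu\ge Ng^*-\Delta^\circ-C\eta N-o_P(N). \tag{17}$$

Take $\eta$ small enough. By (16) and (17), the posterior probability of $\mathcal B$ is at most $e^{-cnN\ell}$, with probability tending to one. None of the bounds depends on the prior chosen on $\mathcal W$. □

### 3.6 Full Bayes estimation of $\tau$ and $\sigma$

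The filler and the zero rows lead the Full Bayes posterior into the set on which Theorem 3.2 applies. The proof uses the testing method of Schwartz (1965).

**Theorem 3.3.** *If the constant $K$ is large enough, the Full Bayes posterior probability of $\mathcal W$ tends to one in $P_0$-probability.*

*Proof.* Let $h_{\tau,\sigma}$ be the one-group density of $Y$, let $h_*$ be its density under $P_0$, and let $H$ be the prior on $(\tau,\sigma)$. Both densities factor over the core, the filler rows and the zero rows.

In the one-group model, a filler row has conditional variance

$$\sigma^2\{1+(\tau^\alpha/p)^{2/\alpha}L_2^2\,U\},\qquad U=p^{2/\alpha}L_2^{-2}\sum_{\rm group}\lambda_i^2 . \tag{18}$$

The group has size $(1+o(1))L_2^\alpha/p$. Hence $U$ converges in law to a positive stable variable of index $\alpha/2$ (Feller (1971), Section XIII.6). This limit has a positive density on $(0,\infty)$.

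**Step 1.** We bound $h_{\tau,\sigma}/h_*$ from below when $p\le\tau^\alpha\le2p$ and $1\le\sigma\le1+1/m$. This set has $H$-measure at least $m^{-C}$.

The zero rows contribute a factor of at least $\sigma^{-m}\ge1/e$.

For a filler row with value $y$, the event $1\le U\le2$ shows that the one-group density is at least $cL_2^{-1}e^{-y^2/L_2^2}$. The true density is at most $C/L_2$, and $y/L_2$ has bounded fourth moment. With probability tending to one, the filler rows therefore contribute at least $e^{-CR}$.

Let the core have $r_0$ rows and data $Y_{\rm c}$. Its true density is at most one. Given the local scales, its one-group covariance lies between $\sigma^2\mathrm{Id}$ and $\sigma^2(1+\tau^2\sum_{i\le m}\lambda_i^2)\mathrm{Id}$, because the columns have unit length. Since $\lambda_i$ has a finite moment of positive order, $E\log(1+\sum_{i\le m}\lambda_i^2)\le C\log m$. By Jensen's inequality, the logarithm of the one-group density of the core is at least

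$$-Cr_0\log m-\|Y_{\rm c}\|^2/2.$$

Both $r_0\log m$ and $E\|Y_{\rm c}\|^2$ are at most $(mp/N)(\log m)^C=o(R)$.

Thus there is a constant $C_1$, not depending on $K$, such that with probability tending to one

$$\int\frac{h_{\tau,\sigma}(Y)}{h_*(Y)}\,dH\ge e^{-C_1R}. \tag{19}$$

**Step 2.** Let $\mathcal E$ be the event on which both of the following hold:

- the mean square of the zero rows is within $m^{-1/4}$ of one;
- the fraction of filler rows with $|y|\le L_2$ lies in $[1/2,3/4]$.

Since $1/2<2\Phi(1)-1<3/4$, we have $P_0(\mathcal E)\to1$.

If $|\sigma-1|>1/\log m$, the Chernoff bound for $\chi^2_m$ gives

$$P_{\tau,\sigma}(\mathcal E)\le\exp\{-cm\min(|\log\sigma|,\log^2\sigma)\}.$$

The $H$-integral of this bound over such $\sigma$ is at most $\exp(-cm/\log^2m)\le e^{-2C_1R}$.

Now let $|\sigma-1|\le1/\log m$, a set of $H$-measure at most one, and fix $\epsilon\in(0,1)$. By (18), for $K$ large enough and all large $m$,

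$$P_{\tau,\sigma}(|y|\le L_2)\le\epsilon\ \text{ if }\tau^\alpha>Kp,\qquad P_{\tau,\sigma}(|y|>L_2)\le\epsilon\ \text{ if }\tau^\alpha<p/K.$$

In either case $P_{\tau,\sigma}(\mathcal E)\le2^R\epsilon^{R/4}$, which is at most $e^{-2C_1R}$ for a suitable $\epsilon$. Therefore

$$E_0\Big[\mathbf 1_{\mathcal E}\int_{\mathcal W^c}\frac{h_{\tau,\sigma}}{h_*}\,dH\Big]=\int_{\mathcal W^c}P_{\tau,\sigma}(\mathcal E)\,dH\le2e^{-2C_1R}.$$

Markov's inequality and (19) complete the proof. □

### 3.7 Hardness of the horseshoe decision rule

*Proof of Theorem 3.1(b).* We first show that the one-group posterior probability of $\mathcal B\cup\mathcal W^c$ tends to zero. For the tuned rule, this is Theorem 3.2 with a degenerate prior.

For the Full Bayes rule, Theorem 3.3 lets us condition on $\mathcal W$. The conditioned posterior can be formed in two stages. First update the prior on $\mathcal W$ using the filler and zero rows. Then update using the core. The first stage produces a distribution on $\mathcal W$ that is independent of the core data under $P_0$. Theorem 3.2, being uniform over priors, applies to the second stage.

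Let $I'=\{i\in I:|Y_i|\le t/4\}$. Under $P_0$,

$$E|I\setminus I'|\le(p+2p^{1/16})|I|. \tag{20}$$

Given $(z,\tau,\sigma)$, the weight of $i\in I$ is $w(Y_i-21tz)$. For $i\in I'$ and outside $\mathcal B$,

$$|Y_i-21tz|\le t/2\ \text{ if }\mathcal S\text{ is balanced},\qquad |Y_i-21tz|\ge2t\ \text{ if }\mathcal S\text{ is unbalanced}.$$

Lemma 3.1(i) now gives, in probability,

$$\max_{i\in I'}w_i\to0\ \text{ (balanced)},\qquad\min_{i\in I'}w_i\to1\ \text{ (unbalanced)}. \tag{21}$$

By Lemma 3.1(ii), with probability tending to one, no base, fan or filler hypothesis is rejected. Hence $T\le N+1+|I\setminus I'|$ in the balanced case, and $T\ge|I'|$ in the unbalanced case. Since $|I|\ge\lfloor N^2/\log m\rfloor$, the result follows from (20) for any $c_0$ with $0<3c_0<\min(\beta/16,1/\nu)$. □

*Proof of Corollary 3.1.* Given $\mathcal S$, construct $X$ and simulate $Y$ from (1)–(2). Both take polynomial time at any polynomial precision.

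An estimate as in item 1 is at most $m^{-2c_0}|I|$ in the balanced case and at least $m^{-c_0}|I|/2$ in the unbalanced case, with probability at least $2/3-o(1)$. A draw as in item 2 has $|z|\le1/84$ in the first case and $|z|>1/7$ in the second, again with probability at least $2/3-o(1)$.

Either algorithm, repeated on fresh simulated data, distinguishes the two cases with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

*Proof of Corollary 3.2.* On $I'$ we have $w_i\to1$ by (21), and $\pi_i\to0$ by Theorem 3.1(a). The rule rejects $(1-o_P(1))|I|$ hypotheses in $I$, of which $O_P(p|I|)$ are non-null. With probability tending to one, it rejects at most $N+1=o(|I|)$ others. □

## 4 Discussion

We have compared the one-group and two-groups analyses in the setting of Datta and Ghosh (2013), where the two-groups model generates the data. Replacing that model by the horseshoe can turn a polynomial-time problem into an NP-hard one. By (21), the difficulty does not come from weights close to $1/2$: it is hard to tell weights near zero from weights near one. The conclusion applies to every method of computation, including Markov chain and variational methods.

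The hard part of the design can be small. For the tuned rule, Theorem 3.2 and (21) use only the core. The filler can therefore be replaced by an identity matrix, and the zero rows dropped. All but a polynomially small fraction of the hypotheses are then the independent tests of Datta and Ghosh (2013), and the decisions on $I$ remain hard.

Misspecification is what makes a reduction to typical data possible. Sampling a correctly specified posterior on typical data amounts to finding a random preimage under the map that simulates the data. Hardness of that task is a form of one-wayness (Impagliazzo and Luby (1989)), which is not known to follow from the hardness of NP; see Applebaum, Barak, and Xiao (2008). In our reduction the simulator knows the true $\theta$, but this does not help, because the horseshoe posterior is concentrated elsewhere.

The theorem has several limitations. The designs are specially constructed and highly collinear, and most of their coefficients cannot be identified individually. The gain per cell, $\ell$, is only of order $\log\log m$, so the proof says little about moderate $m$. We do not claim that the horseshoe is hard for random or well-conditioned designs. For such designs there are positive results on spike-and-slab sampling (Montanari and Wu (2024); Kumar, Sarkar, Tian, and Zhu (2026)). Nor do we claim that the oracle is easy for every design.

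Finally, the proof uses the infinite variance of the one-group prior, and its mismatch with the true distribution of the coefficients. It does not cover $\alpha\ge2$, or the horseshoe with $\tau$ fixed at the larger value $p\sqrt{\log(1/p)}$. Whether the separation persists in these cases remains open.

## References

Applebaum, B., Barak, B., and Xiao, D. (2008). "On basing lower-bounds for learning on worst-case assumptions." In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 211–220.

Banerjee, S., Castillo, I., and Villers, F. (2026). "Multiple testing with the horseshoe." arXiv:2606.30375.

Berk, R. H. (1966). "Limiting behavior of posterior distributions when the model is incorrect." *The Annals of Mathematical Statistics*, 37(1): 51–58.

Bhattacharya, A., Chakraborty, A., and Mallick, B. K. (2016). "Fast sampling with Gaussian scale mixture priors in high-dimensional regression." *Biometrika*, 103(4): 985–991.

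Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J. K. (2011). "Asymptotic Bayes-optimality under sparsity of some multiple testing procedures." *The Annals of Statistics*, 39(3): 1551–1579.

Bruna, J. and Han, J. (2024). "Posterior sampling with denoising oracles via tilted transport." arXiv:2407.00745.

Carvalho, C., Polson, N., and Scott, J. (2010). "The horseshoe estimator for sparse signals." *Biometrika*, 97(2): 465–480.

Datta, J. and Ghosh, J. K. (2013). "Asymptotic properties of Bayes risk for the horseshoe prior." *Bayesian Analysis*, 8(1): 111–132.

Diaconis, P. and Freedman, D. (1986). "On inconsistent Bayes estimates of location." *The Annals of Statistics*, 14(1): 68–87.

Efron, B. (2008). "Microarrays, empirical Bayes and the two-groups model." *Statistical Science*, 23(1): 1–22.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley.

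Galanis, A., Kalavasis, A., and Kandiros, A. V. (2024). "On sampling from Ising models with spectral constraints." arXiv:2407.07645.

Ghosh, P. and Chakrabarti, A. (2017). "Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems." *Bayesian Analysis*, 12(4): 1133–1161.

Ghosh, P., Tang, X., Ghosh, M., and Chakrabarti, A. (2016). "Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity." *Bayesian Analysis*, 11(3): 753–796.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). "Diffusion posterior sampling is computationally intractable." arXiv:2402.12727.

Guruswami, V. (2004). "Inapproximability results for set splitting and satisfiability problems with no mixed clauses." *Algorithmica*, 38(3): 451–469.

Impagliazzo, R. and Luby, M. (1989). "One-way functions are essential for complexity based cryptography." In *Proceedings of the 30th IEEE Symposium on Foundations of Computer Science*, 230–235.

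Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2026). "High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression." arXiv:2609.08873.

Montanari, A. and Wu, Y. (2024). "Provably efficient posterior sampling for sparse linear regression via measure decomposition." arXiv:2406.19550.

Natarajan, B. K. (1995). "Sparse approximate solutions to linear systems." *SIAM Journal on Computing*, 24(2): 227–234.

Paul, S. and Chakrabarti, A. (2022). "Posterior contraction rate and asymptotic Bayes optimality for one group global-local shrinkage priors in sparse normal means problem." arXiv:2211.02472.

Paul, S., Ghosh, P., and Chakrabarti, A. (2025). "Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors." arXiv:2505.16428.

Schwartz, L. (1965). "On Bayes procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4: 10–26.

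Sly, A. (2010). "Computational transition at the uniqueness threshold." In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, 287–296.

Spielman, D. A. and Zhang, P. (2022). "Hardness results for Weaver's discrepancy problem." In *Approximation, Randomization, and Combinatorial Optimization (APPROX/RANDOM 2022)*.
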